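# Sharp tensor train ranks for regularized Wasserstein proximal operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor train sampler of Han, Osher and Li evaluates the regularized Wasserstein proximal operator by storing $e^{-\beta V/2}$ in low-rank form, smoothing it with the heat kernel, and dividing by the result. We determine how much rank this division costs. When $e^{-\beta V/2}$ has bounded rank on a box in $\mathbb R^d$, the worst-case rank needed to approximate the operator uniformly in total variation is $\exp(\Theta(d^{1/2}))$. For convex potentials it is $\exp(\Theta(d^{1/3}))$. Both orders are attained at rank 12, the second by potentials of condition number at most 2. In contrast, the image of each fixed low-rank density has approximations of polynomial rank. The uniform upper bounds follow from a general theorem on powers of positive tensor trains whose cores may have either sign.

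## 1. Introduction

Many problems in Bayesian inference require samples from a density proportional to $e^{-\beta V}$ in high dimension. Noise-free samplers move particles with an estimate of the score of their current law, so their cost depends on how that law is represented. Tan, Osher and Li [21] obtain the score from the regularized Wasserstein proximal operator, for which Li, Liu and Osher [12] found an explicit kernel.

Han, Osher and Li [10] evaluate this kernel in the tensor train (TT) format [14]. Their algorithm, TT-BRWP, stores $\psi=e^{-\beta V/2}$ as a tensor train and convolves it with the heat kernel, which gives a function $\eta$ of no larger rank. It then approximates $1/\eta$ once and reuses the result at every iteration. The cost is linear in $d$ as long as the ranks stay bounded, but the rank of $1/\eta$ is not estimated in [10]. We therefore ask: *if $\psi$ has low rank, what rank does the proximal operator need?*

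Existing rank bounds for reciprocals rely on special structure. Exponential sums [6] and displacement structure [20] treat sums of univariate functions, and Xiao, Tang and Zhu [22] treat the Hadamard inverses that arise from Kronecker sums. The bounds of Rohrbach, Dolgov, Grasedyck and Scheichl [19] concern Gaussians. For a general tensor train, $\eta$ varies by a factor exponential in $d$, and its positivity may depend on cancellation between signed cores. Signed cores are more expressive than nonnegative ones [9], and the approximate conversions in [8] control additive error, whereas division needs relative error. To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known for this operator.

The answer has three parts. Let $\psi$ have rank $r$ on $[-L,L]^d$, let $T$ be the proximal time, and put $\lambda=\beta L^2/(2T)$. Firstly, for fixed $r\ge12$ and fixed small accuracy, the logarithm of the worst-case rank of the operator has order $(\lambda d)^{1/2}$ (Theorems 4.3 and 5.3). Secondly, convexity of $V$ lowers this order to $(\lambda d)^{1/3}$, and good conditioning lowers it no further (Theorems 4.5 and 5.3). Thirdly, the growth comes from asking one approximation to serve all inputs. For a given input of rank $s$, accuracy $\epsilon$ needs only rank $(rs\lambda d/\epsilon)^{O(r)}$ (Theorem 4.6).

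Section 2 states the problem, and Section 3 collects the tools. Section 4 proves the upper bounds, and Section 5 constructs the matching examples.

## 2. Problem Statement and the Kernel Formula

Let $\beta,T,L>0$, $X=[-L,L]$ and $\Omega=X^d$. As in the computations of [10], integrals are truncated to $\Omega$. For a continuous $V:\Omega\to\mathbb R$, set
$$
\psi=e^{-\beta V/2},\qquad G(x)=e^{-\beta|x|^2/(4T)},\qquad \eta(y)=\int_\Omega\psi(x)G(x-y)\,dx .
$$
The regularized Wasserstein proximal operator sends a density $\rho_0$ to
$$
\rho_T(x)=\int_\Omega K(x,y)\rho_0(y)\,dy,\qquad K(x,y)=\frac{\psi(x)G(x-y)}{\eta(y)} .
$$
We assume throughout that $1\le\lambda\le d$, where $\lambda=\beta L^2/(2T)$. In all proofs and constructions we rescale space so that
$$
G(x)=e^{-|x|^2/2},\qquad L^2=\lambda .
$$

The *rank* of a function $f$ is the least $r$ for which $f(x)=g_1(x_1)\cdots g_d(x_d)$, where the cores $g_k$ are matrices with at most $r$ rows and columns. For a kernel, the $k$-th variable is the pair $(x_k,y_k)$. Approximants are bounded Borel functions. For $0<\epsilon<1$ define
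$$
R_{\rm inv}(V,\epsilon)=\min\Big\{\operatorname{rank}g:\ \sup_\Omega|g\eta-1|\le\epsilon\Big\},
$$
$$
R_{\rm op}(V,\epsilon)=\min\Big\{\operatorname{rank}\tilde K:\ \sup_{y\in\Omega}\int_\Omega|K(x,y)-\tilde K(x,y)|\,dx\le\epsilon\Big\}.
$$
The first quantity measures the precomputation in TT-BRWP. The second allows any TT operator, and its error is the largest $L^1$ error over all input probability measures. The kernel $\psi(x)G(x-y)g(y)$ has error exactly $\sup|g\eta-1|$. Hence
$$
R_{\rm op}(V,\epsilon)\le \operatorname{rank}(\psi)\,R_{\rm inv}(V,\epsilon). \tag{2.1}
$$
We bound $R_{\rm inv}$ from above and $R_{\rm op}$ from below. The letters $c,C$ denote positive absolute constants, and $C_r$ depends only on $r$.

## 3. Review on Tensor Trains and Rounding

The rank of $f$ equals the largest dimension, over $k$, of the span of its *sections* $f(y,\cdot)$, $y\in X^k$. The cores can be formed from one-variable restrictions of $f$, so they are continuous when $f$ is [14, 15]. Rank is submultiplicative under pointwise products, and it does not increase under integration against a product kernel. In particular, $\operatorname{rank}\eta\le\operatorname{rank}\psi$, even when $\eta$ is regarded as a function on $\mathbb R^d$.

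We use the maximal volume principle in the following form, known as a barycentric spanner [4].

**Lemma 3.1.** *Let $S$ be a nonempty compact subset of a real vector space of dimension at most $q$. There are $\phi_1,\dots,\phi_q\in S$ such that every $u\in S$ equals $\sum_i a_i\phi_i$ with $|a_i|\le1$ and $a_i$ linear in $u$.*

*Proof.* Choose a basis of the span of $S$ from $S$ with the largest absolute determinant, and apply Cramer's rule. Pad the list using zero coefficients. ∎

We also need two results from real algebraic geometry.

**Theorem 3.2.** *Let $s,D\ge2$.*

*(a) [18] If a subset of $\mathbb R^n\times\mathbb R^k$ is defined by sign conditions on $s$ polynomials of degree at most $D$, then its projection to $\mathbb R^k$ is a Boolean combination of sign conditions on at most $(sD)^{Cnk}$ polynomials of degree at most $(sD)^{Cn}$.*

*(b) [16] A list of $s$ polynomials of degree at most $D$ on $\mathbb R^k$ realizes at most $(CsD)^k$ sign vectors in $\{-,0,+\}^s$.*

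Call a positive function $\hat f$ *deterministic of width $R$* if
$$
\hat f(y)=\prod_{k=1}^d c_k(\sigma_{k-1},y_k),\qquad c_k>0,
$$
where $\sigma_0$ is fixed and each state $\sigma_k$ is a function of $(\sigma_{k-1},y_k)$ with at most $R$ possible values. Replacing $c_k$ by $c_k^\alpha$ shows that every real power $\hat f^\alpha$ has rank at most $R$, with nonnegative cores.

Such functions are obtained by rounding states, a standard device for automata and branching programs (see [1]). Let $f>0$, and let $\mathcal N_k$ be finite sets of positive functions on $X^{d-k}$, with $\mathcal N_0=\{f\}$ and $\mathcal N_d=\{1\}$. In state $\sigma_{k-1}\in\mathcal N_{k-1}$, read $y_k$ and form $u_k=\sigma_{k-1}(y_k,\cdot)$. Then round $u_k$ to a function $\tilde u_k=c_k\sigma_k$ with $\sigma_k\in\mathcal N_k$, the last rounding being exact. The function $\hat f=\prod_kc_k$ has width $\max_k|\mathcal N_k|$, and telescoping gives
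$$
\frac{\hat f(y)}{f(y)}=\prod_{k=1}^{d-1}\frac{\tilde u_k(y_{k+1},\dots,y_d)}{u_k(y_{k+1},\dots,y_d)} . \tag{3.1}
$$
When several states are admissible we take the first in a fixed order, so that all our rules are Borel.

### 3.1. A Straightforward Bound for Nonnegative Cores

Without cancellation, division is cheap. This case includes positive mixtures of $r$ product functions.

**Proposition 3.3.** *If $\psi$ has a representation of rank $r$ with nonnegative continuous cores, then $R_{\rm inv}(V,\epsilon)\le(4\lambda d^2/\epsilon)^r$.*

*Proof.* Smoothing the cores gives $\eta=H_1(y_1)\cdots H_d(y_d)$. Each entry of $H_k$ is either identically zero, or positive and varies on $X$ by a factor at most $e^{2\lambda}$. Multiply from left to right, and after each step round every nonzero entry up to an integer power of $e^{\epsilon/d}$. Each entry of the running vector takes at most $2\lambda d^2/\epsilon+d+1$ values. The result $\hat\eta$ is deterministic and satisfies $\eta\le\hat\eta\le e^\epsilon\eta$. Take $g=1/\hat\eta$. ∎

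With signed cores, rounding in this way may require order $\lambda d$ digits per entry, which gives only an exponential bound.

## 4. Tensor Train based Approximation of the Kernel Formula

We begin with a division theorem for arbitrary positive tensor trains. For an interval $J\subset\{1,\dots,d\}$, write $w$ for the coordinates in $J$ and $z$ for the others. The interaction of short intervals with their complements is measured by
$$
\Delta_f(\ell)=\max_{|J|\le\ell}\ \sup_{w,w',z,z'}\ \log\frac{f(w,z)f(w',z')}{f(w',z)f(w,z')},
$$
where all coordinates range over $X$.

The proof needs a pigeonhole principle in which the exponent of the mesh size depends on the dimension of the image, however large the domain is. It is in the spirit of the covering estimates of Yomdin and Comte [23].

**Lemma 4.1.** *Let $Z\subset\mathbb R^n$ be a compact set defined by one polynomial equation and one polynomial inequality, both of degree at most 6. Suppose that its first $m$ coordinates lie in $[-n,n]$. Let $\pi:\mathbb R^n\to\mathbb R^q$ be linear and let $0<\omega\le1$. In any finite list of more than $e^{C_qn}\omega^{-(q+1)}$ points of $\pi(Z)$, two entries have preimages in $Z$ that differ by at most $\omega$ in each of the first $m$ coordinates.*

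*Proof.* Let $Z_\nu\subset Z$ be the fiber over the $\nu$-th entry. The convex function $\xi\mapsto\max_{\zeta\in Z_\nu}\langle\xi,\zeta\rangle$ is differentiable almost everywhere, and the maximizer is unique wherever it is differentiable. Fix $\xi$ with a unique maximizer $\zeta^\nu$ for every $\nu$. Put $\Pi(\zeta)=(\pi\zeta,\langle\xi,\zeta\rangle)$. Then $\zeta^\nu$ is the only point of $Z$ with image $\Pi(\zeta^\nu)$.

For $i\le m$ and $t\in\omega\mathbb Z\cap[-n,n]$, let
$$
A_{i,t}=\Pi(Z\cap\{\zeta_i\le t\})\subset\mathbb R^{q+1}.
$$
By uniqueness, $\Pi(\zeta^\nu)\in A_{i,t}$ if and only if $\zeta^\nu_i\le t$.

There are at most $3n^2/\omega$ such sets. Each is the projection of a set defined by $q+4$ polynomials of degree at most 6. By Theorem 3.2(a), it is described by at most $e^{C_qn}$ polynomials of degree at most $e^{C_qn}$. By Theorem 3.2(b), after enlarging $C_q$, there are at most $e^{C_qn}\omega^{-(q+1)}$ patterns of membership in the sets $A_{i,t}$. Two of the points $\Pi(\zeta^\nu)$ therefore share a pattern. No threshold $t$ separates the corresponding coordinates of their preimages, which proves the claim. ∎

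**Theorem 4.2.** *Let $f$ be positive and continuous on $\Omega$, with rank at most $r$, and let $1\le\ell\le d$ be an integer. There is a deterministic $\hat f$ with $f\le\hat f\le e^\epsilon f$ whose width $R$ satisfies*
$$
\log R\le C_r\Big(\frac d\ell+\Delta_f(\ell)+\log\frac d\epsilon\Big).
$$

*Proof.* Put $\Delta=\Delta_f(\ell)$, $\delta=\epsilon/(3d)$ and $q=r^2$. Fix $1\le k<d$, and split $\{1,\dots,k\}$ into $B\le2d/\ell$ intervals of length at most $\ell$. Write a prefix $y\in X^k$ as $(w_1,\dots,w_B)$, and let $z\in X^{d-k}$. We show that the sections $f(y,\cdot)$ have few different shapes.

*Step 1: coordinates for each block.* Let
$$
F(y,z)=\frac{f(y,z)}{\prod_{j=1}^B f(w_j,0)},
$$
where $f(w_j,0)$ has all coordinates outside the $j$-th interval equal to zero. By the definition of $\Delta$, changing one block $w_j$ changes $F$ by a factor at most $e^\Delta$. Multiplying the cores within each block, transposing and padding with zeros gives
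$$
F(y,z)=v(z)^{\mathsf T}M_B(w_B)\cdots M_1(w_1)e_1
$$
with continuous $r\times r$ matrices $M_j$. Lemma 3.1 provides matrices $E_{j,i}=M_j(w_{j,i})$, $1\le i\le q$, such that
$$
M_j(w)=\sum_i a_{j,i}(w)E_{j,i},\qquad |a_{j,i}(w)|\le1 .
$$
Denote the resulting coefficient vector of a prefix by $a(y)\in[-1,1]^{Bq}$.

*Step 2: a positive semidefinite lift.* Arbitrary coefficients need not give a positive function, so we pass to squares. Put $\theta=\delta e^{-\Delta}/(rB)$. For any $a=(a_1,\dots,a_B)\in(\mathbb R^q)^B$, define $Q_0=e_1e_1^{\mathsf T}$,
$$
Q_j=\sum_{i,i'=1}^q\big(a_ja_j^{\mathsf T}+\theta^2I\big)_{ii'}\,E_{j,i}\,Q_{j-1}\,E_{j,i'}^{\mathsf T}, \tag{4.1}
$$
and $Q(a)=Q_B$. When $a=a(y)$, expanding the recursion gives
$$
v(z)^{\mathsf T}Q(a(y))v(z)=\sum_{S\subset\{1,\dots,B\}}\theta^{2|S|}\sum_{(i_j)\in\{1,\dots,q\}^S}F(y^{S,i},z)^2 ,
$$
where $y^{S,i}$ has $w_{j,i_j}$ in place of $w_j$ for $j\in S$. We have $0<F(y^{S,i},z)\le e^{\Delta|S|}F(y,z)$ and $(1+q\theta^2e^{2\Delta})^B\le e^\delta$. Hence
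$$
F(y,z)^2\le v(z)^{\mathsf T}Q(a(y))v(z)\le e^\delta F(y,z)^2 . \tag{4.2}
$$

Next put $\omega=\delta\theta/(rB)$ and suppose that $\|a-a'\|_\infty\le\omega$. Then $|a_j-a_j'|\le\delta\theta/B$. For every $\xi\in\mathbb R^q$, the triangle inequality gives
$$
\big(\langle a_j,\xi\rangle^2+\theta^2|\xi|^2\big)^{1/2}\le(1+\delta/B)\big(\langle a'_j,\xi\rangle^2+\theta^2|\xi|^2\big)^{1/2}.
$$
Thus $a_ja_j^{\mathsf T}+\theta^2I\preceq(1+\delta/B)^2(a_j'a_j'^{\mathsf T}+\theta^2I)$. The right side of (4.1) is bilinear in this matrix and $Q_{j-1}$, and it is positive semidefinite when both are. Induction on $j$ gives
$$
Q(a)\preceq e^{2\delta}Q(a')\quad\text{whenever }\|a-a'\|_\infty\le\omega . \tag{4.3}
$$
This holds whether or not $a$ and $a'$ come from prefixes.

*Step 3: counting sections.* Let $Z$ consist of all $(a,Q_1,\dots,Q_B)\in\mathbb R^{2Bq}$ satisfying $|a|^2\le Bq$ and (4.1). It is the graph of a continuous map over a ball, so it is compact. The equations (4.1) have degree at most 3, so their sum of squares is a single equation of degree at most 6.

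Apply Lemma 4.1 to the coordinates $a$ and the projection onto $Q_B$. Among more than $R=e^{C_rB}\omega^{-(q+1)}$ prefixes, there are two, $y$ and $y'$, such that
$$
Q(a(y))=Q(a),\qquad Q(a(y'))=Q(a'),\qquad\|a-a'\|_\infty\le\omega
$$
for some $a,a'$. By (4.2) and (4.3), $F(y,z)^2\le e^{3\delta}F(y',z)^2$ for all $z$, and the same holds with $y,y'$ exchanged. So $\log f(y,\cdot)-\log f(y',\cdot)$ has oscillation at most $3\delta$.

Let $\mathcal N_k$ be a maximal family of sections whose pairwise log-ratios have oscillation greater than $3\delta$. We have shown that $|\mathcal N_k|\le R$. By maximality, every section $u$ has some $\sigma\in\mathcal N_k$ with $u\le c\sigma\le e^{3\delta}u$, where $c=\max(u/\sigma)$. Use this rounding at every cut. Then (3.1) gives $f\le\hat f\le e^\epsilon f$. Finally, $\log(1/\omega)=\Delta+2\log(rB/\delta)$ gives the stated width. ∎

The theorem also applies to tempering. If $e^{-V}$ has bounded rank and changing one coordinate changes $V$ by $O(1)$, then $\Delta(\ell)=O(\ell)$. For each fixed real $\alpha$, the function $e^{-\alpha V}$ therefore has approximations of fixed relative accuracy with nonnegative cores and rank $\exp(O(\sqrt d))$.

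### 4.1. Analysis for General Potentials

Heat smoothing bounds the interaction without any regularity assumption on $V$.

**Theorem 4.3.** *If $\psi$ has rank at most $r$, then both $\log R_{\rm inv}(V,\epsilon)$ and $\log R_{\rm op}(V,\epsilon)$ are at most*
$$
C_r\big((\lambda d)^{1/2}+\log(1/\epsilon)\big).
$$

*Proof.* We have
$$
e^{|y|^2/2}\eta(y)=\int_\Omega e^{\langle x,y\rangle}\psi(x)e^{-|x|^2/2}\,dx . \tag{4.4}
$$
Changing $\ell$ coordinates of $y\in\Omega$ changes the integrand by a factor at most $e^{2\lambda\ell}$. The product factor $e^{|y|^2/2}$ cancels from the definition of $\Delta_\eta$, so $\Delta_\eta(\ell)\le4\lambda\ell$. Apply Theorem 4.2 with $\ell=\lceil(d/\lambda)^{1/2}\rceil$, take $g=1/\hat\eta$, and use (2.1). ∎

### 4.2. Analysis for Convex Potentials

Convexity bounds the Hessian of $\log\eta$. Together with low rank, this limits how much the coordinates outside an interval can affect the gradient inside it, no matter how far they move.

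**Lemma 4.4.** *If $V$ is convex and $\psi$ has rank at most $r$, then $\Delta_\eta(\ell)\le8r^4\sqrt{\lambda\ell}$.*

*Proof.* On $\mathbb R^d$, the function $\eta$ is log-concave by Prékopa's theorem [17], and (4.4) is log-convex. Hence $-I\preceq\nabla^2\log\eta\preceq0$. Fix an interval $J$. The product of the cores in $J$ has at most $q=r^2$ entries, so every matrix $[\eta(w_i,z_j)]$ has rank at most $q$.

Fix $w$ and a unit vector $e\in\mathbb R^J$. We claim that $z\mapsto\partial_e\log\eta(w,z)$ has oscillation at most $4q^2$. Otherwise, by continuity, it takes values $\kappa+4qj$ at some points $z_j$, $0\le j\le q$, for some $\kappa\in\mathbb R$. Set $w_i=w+(i/q)e$ for $0\le i\le q$. Taylor's formula gives
$$
\log\eta(w_i,z_j)=\log\eta(w,z_j)+\kappa i/q+4ij-\epsilon_{ij},\qquad0\le\epsilon_{ij}\le\tfrac12 .
$$
After positive rescaling of rows and columns, $[\eta(w_i,z_j)]$ has entries $e^{-2(i-j)^2-\epsilon_{ij}}$. Its diagonal entries exceed $0.6$, and its off-diagonal row sums are at most $2\sum_{k\ge1}e^{-2k^2}<0.3$. It therefore has rank $q+1$, a contradiction.

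Now integrate the claim along the segment from $w'$ to $w$, whose length is at most $2L\sqrt\ell$. ∎

**Theorem 4.5.** *If $V$ is convex and $\psi$ has rank at most $r$, then both $\log R_{\rm inv}(V,\epsilon)$ and $\log R_{\rm op}(V,\epsilon)$ are at most*
$$
C_r\big((\lambda d)^{1/3}+\log(1/\epsilon)\big).
$$

*Proof.* Apply Theorem 4.2 and Lemma 4.4 with $\ell=\lceil(d^2/\lambda)^{1/3}\rceil$, and use (2.1). ∎

### 4.3. Analysis for a Fixed Initial Density

We now allow the approximation of $1/\eta$ to depend on the input. We use the $\epsilon$-net theorem [5] in the following form. Let $U$ be a space of continuous functions of dimension at most $r$, let $\nu$ be a probability measure, and let $0<\alpha<1$. Then some set of at most $Cr/\alpha^2$ points meets every set $\{u>0\}$, $u\in U$, of measure greater than $\alpha$.

**Theorem 4.6.** *Let $\psi$ have rank at most $r$, and let $\rho_0$ be a continuous probability density on $\Omega$ of rank at most $s$. There is a function $g$ with*
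$$
0<g\le1/\eta,\qquad\int_\Omega(1-g\eta)\rho_0\le\epsilon,\qquad\operatorname{rank}g\le(Crs\lambda d/\epsilon)^{4r}.
$$
*Consequently, $\rho_T$ is within $\epsilon$ in $L^1$ of a nonnegative function of rank at most $rs(Crs\lambda d/\epsilon)^{4r}$.*

*Proof.* Put $\alpha=\epsilon/(2sd)$ and $\delta=\epsilon/(4rd)$, and fix a cut $1\le k<d$. The conditional densities $\rho_0(\cdot\mid y)$, $y\in X^k$, lie in a space of dimension at most $s$. Their closure is a compact set of probability densities. Apply Lemma 3.1 to it, and let $\nu$ be the average of the $s$ chosen densities. Then
$$
\rho_0(\cdot\mid y)\le s\nu\quad\text{whenever the conditional density is defined.} \tag{4.5}
$$

Let $U_k$ be the span of the sections of $\eta$ at this cut, and let $\mathcal C_k\subset U_k$ be the closed convex cone they generate. Since $\max_\Omega\eta\le e^{2\lambda d}\min_\Omega\eta$, every nonzero $u\in\mathcal C_k$ is positive and satisfies the same inequality. Fixing the next variable maps $\mathcal C_{k-1}$ into $\mathcal C_k$. Choose a net $z_1,\dots,z_n$ for $(U_k,\nu,\alpha)$, with $n\le Cr/\alpha^2$.

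It suffices to define the rounding of $u\in\mathcal C_k$ when $u(z_1)=1$, and to extend it by homogeneity. Call $(\lceil\log_2u(z_i)\rceil)_{i\le n}$ the *type* of $u$. The type is determined by the signs of at most $Cn\lambda d$ affine functions on $U_k$. By Theorem 3.2(b), there are at most $(Cn\lambda d)^r$ types.

For each type, apply Lemma 3.1 to the closure of the set of normalized functions of that type. Each such $u$ equals $\sum_{j\le r}a_j\phi_j$, where $|a_j|\le1$, $\phi_j\in\mathcal C_k$ and $\phi_j(z_i)\le2u(z_i)$ for all $i$. Set
$$
\tilde u=\sum_j\delta\lceil a_j/\delta\rceil\phi_j .
$$
The difference $\tilde u-u$ is a combination of the $\phi_j$ with coefficients in $[0,\delta]$. Hence $\tilde u\in\mathcal C_k$, $\tilde u\ge u$ everywhere, and $\tilde u\le(1+2r\delta)u$ at every $z_i$. The net property gives
$$
\nu\{\tilde u>(1+2r\delta)u\}\le\alpha .
$$
The number of possible functions $\tilde u$ is at most $(Cn\lambda d/\delta)^r\le(Crs\lambda d/\epsilon)^{4r}$.

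Use this rounding at every cut to obtain $\hat\eta\ge\eta$. In (3.1), the functions $u_k$ and $\tilde u_k$ depend only on $y_1,\dots,y_k$. By (4.5) and a union bound, $\hat\eta\le(1+2r\delta)^d\eta\le e^{\epsilon/2}\eta$ outside a set of $\rho_0$-measure at most $ds\alpha=\epsilon/2$. Thus $g=1/\hat\eta$ has the stated properties.

Finally, $\tilde\rho(x)=\psi(x)\int G(x-y)g(y)\rho_0(y)\,dy$ has rank at most $rs\operatorname{rank}g$, and $\|\rho_T-\tilde\rho\|_{L^1}=\int(1-g\eta)\rho_0$. ∎

TT-BRWP rebuilds its input from $M$ particles at each iteration. With a diagonal bandwidth matrix this input has rank at most $M$, so the theorem applies with $s=M$ at every iteration.

## 5. Examples Attaining the Bounds

We hide a matrix of large approximate rank inside $K$. Each bit of its row and column indices is repeated over a block of coordinates, so that it survives the heat smoothing. The balance between the number of bits and their protection was suggested by the tradeoffs for geometrically local codes in [7].

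### 5.1. A Matrix of Large Approximate Rank

Let $n=2^m$ with $m\ge1$. For integers $0\le i,j<n$, $0\le s<n^2$ and $0\le t<4n^2$, put
$$
p=t-s-ij,\qquad W_{(i,s),(j,t)}=\frac{n^2}{n^2+p^2}.
$$
The next lemma uses the discrepancy method. It is a variant of the result of Hatami, Hosseini and Lovett [11] that sign patterns of constant-rank matrices can have small discrepancy.

**Lemma 5.1.** *Every real matrix $\tilde W$ whose entries are within $1/10$ of those of $W$ has rank at least $cn$.*

*Proof.* Let $\chi=\mathbf 1_{[0,n)}-\mathbf 1_{[3n,4n)}$ on $\mathbb Z$, and let $Y$ have entries $\chi(p)$. For each $(i,s,j)$, the integer $p$ takes every value in $[0,4n)$ once as $t$ varies. So the absolute values of the entries of $Y$ sum to $2n^5$, and $\langle Y,W\rangle\ge(\frac12-\frac1{10})n^5$. Therefore
$$
\tfrac15n^5\le\langle Y,\tilde W\rangle\le\|Y\|_2\sqrt{\operatorname{rank}\tilde W}\,\|\tilde W\|_F\le3n^3\|Y\|_2\sqrt{\operatorname{rank}\tilde W}.
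$$
It remains to prove that $\|Y\|_2^2\le Cn^3$.

Letting $s,t$ range over $\mathbb Z$ can only increase the norm. The Fourier transform in these variables gives
$$
\|Y\|_2\le\sup_{0<|\omega|\le1/2}|\hat\chi(\omega)|\,\|E_\omega\|_2,\qquad E_\omega=[e^{2\pi\mathrm i\,\omega ij}]_{0\le i,j<n}.
$$
Put $u=n|\omega|$. Summing the geometric series gives $|\hat\chi(\omega)|\le n\min(6\pi u,1/u)$.

The large sieve [13] states that $[e^{2\pi\mathrm i\,\alpha_ij}]_{i,\,0\le j<n}$ has squared norm at most $n+1/\kappa$ when the $\alpha_i$ are $\kappa$-separated modulo one. Split the rows of $E_\omega$ into at most $1+2u$ groups of at most $\lfloor1/|\omega|\rfloor$ consecutive indices. Within a group, the numbers $\omega i$ are $|\omega|$-separated modulo one. Hence $\|E_\omega\|_2^2\le n(1+2u)(1+1/u)$. Multiplying by $|\hat\chi(\omega)|^2$ gives at most $Cn^3$. ∎

### 5.2. Nonconvex and Strongly Convex Potential Functions

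Encode the binary digits of $i,s,j,t$, in this order, as signs $b\in\{\pm1\}^N$, where $N=6m+2$. Then $p=p(b)$ is multilinear of degree two, and $|p|\le4n^2$. Let $J_1,\dots,J_N$ be the first $N$ consecutive blocks of $\ell$ coordinates, where $N\ell<d$. Write $S_\nu(x)=\sum_{k\in J_\nu}x_k$. For $\gamma_0=1/24$ and $0<\gamma\le L/2$, define
$$
\psi(x)=e^{-|x|^2/8}\sum_{b\in\{\pm1\}^N}e^{\gamma\sum_\nu b_\nu S_\nu(x)}\Big(p(b)^2e^{\gamma_0x_d}+n^2e^{-\gamma_0x_d}\Big). \tag{5.1}
$$
This function is positive and real analytic.

Its rank is at most 12. To see this, cut the list of digits anywhere, and let $i_-,s_-,j_-,t_-$ be the contributions of the digits on the left. Since $i$ precedes $j$, the polynomial $p$, as a function of the left digits, lies in the span of
$$
1,\qquad i_-,\qquad t_--s_--i_-j_- .
$$
So $p^2$ and $1$ lie in the span of their six pairwise products. A cut of (5.1) outside the blocks or between two of them therefore has rank at most 6. For a cut inside $J_\nu$, treating $b_\nu=1$ and $b_\nu=-1$ separately gives rank at most 12.

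We use two choices of parameters. In both, $C_1$ is a large absolute constant, fixed in the proof of Theorem 5.3, and $c_1$ is then chosen small.

**Example 1:** $\ m=\lfloor c_1(\lambda d)^{1/2}\rfloor$, $\ \ell=\lceil2C_1m/\lambda\rceil$, $\ \gamma=L/2$.

**Example 2:** $\ m=\lfloor c_1(\lambda d)^{1/3}\rfloor$, $\ \ell=\lceil C_1^2m^2/(\gamma_0^2\lambda)\rceil$, $\ \gamma=\gamma_0/\sqrt\ell$.

Since $\lambda\le d$, both examples satisfy $N\ell<d$ when $c_1$ is small. Both also satisfy
$$
\gamma L\ell\ge C_1m . \tag{5.2}
$$
The following lemma gives the convexity of Example 2.

**Lemma 5.2.** *Let $P$ be a nonzero multilinear polynomial of degree at most three on $\{\pm1\}^k$, and let $\Phi(\xi)=\sum_bP(b)^2e^{\langle b,\xi\rangle}$. Then $0\preceq\nabla^2\log\Phi\preceq64I$ on $\mathbb R^k$.*

*Proof.* Let $\mu$ be the product probability measure proportional to $e^{\langle b,\xi\rangle}$, with means $m_j$ and standard deviations $\sigma_j\le1$. Norms are taken in $L^2(\mu)$. The Hessian is the covariance of $b$ under $P^2\mu/\|P\|^2$. It therefore suffices to show that $\|AP\|\le8\|P\|$ for $A=\sum_j\alpha_j(b_j-m_j)$ with $|\alpha|=1$.

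The functions $\chi_S=\prod_{j\in S}(b_j-m_j)/\sigma_j$ are orthonormal, and $P$ involves only sets with $|S|\le3$. From $b_j^2=1$ we obtain
$$
A\chi_S=\sum_{j\notin S}\alpha_j\sigma_j\chi_{S\cup\{j\}}+\sum_{j\in S}\alpha_j\sigma_j\chi_{S\setminus\{j\}}-2\Big(\sum_{j\in S}\alpha_jm_j\Big)\chi_S .
$$
By Cauchy–Schwarz, on polynomials of degree at most three these three operators have norms at most $2$, $\sqrt3$ and $2\sqrt3$. The sum of these numbers is less than 8. ∎

**Theorem 5.3.** *There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$, $1\le\lambda\le d$ and $\epsilon\le10^{-3}$. The potentials $V_1,V_2$ of Examples 1 and 2 have $\operatorname{rank}(e^{-\beta V_k/2})\le12$, and*
$$
\log R_{\rm op}(V_1,\epsilon)\ge c(\lambda d)^{1/2},\qquad\log R_{\rm op}(V_2,\epsilon)\ge c(\lambda d)^{1/3}.
$$
*The same lower bounds hold for $R_{\rm inv}$. In the original variables,*
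$$
\frac1{8T}I\preceq\nabla^2V_2\preceq\frac1{4T}I .
$$

*Proof.* We begin with the Hessian. Introduce one more sign $b_{N+1}$, and let
$$
P=\tfrac12(1+b_{N+1})p+\tfrac12(1-b_{N+1})n .
$$
Then (5.1) equals $e^{-|x|^2/8}\Phi(Dx)$, where $Dx=(\gamma S_1,\dots,\gamma S_N,\gamma_0x_d)$. In Example 2 we have $\|D\|_2=\gamma_0$. Lemma 5.2 places $\nabla^2(-\log\psi)$ between $(\frac14-\frac19)I$ and $\frac14I$. Undoing the rescaling, $\nabla^2V_2$ is this matrix divided by $T$.

For the rank bounds, let
$$
\Lambda(\xi)=\log\int_{-L}^Le^{\xi x-5x^2/8}\,dx .
$$
This function is even and convex. The number $\Lambda'(L/2)$ is the mean of $\mathcal N(2L/5,4/5)$ conditioned on $[-L,L]$. Hence $\Lambda'(L/2)/L$ is positive and continuous for $L\ge1$, and it tends to $2/5$. So it is bounded below by some $c_0>0$. Since $\gamma\le L/2$,
$$
\Lambda(L+\gamma)-\Lambda(L-\gamma)\ge2c_0\gamma L .
$$

For $b^*\in\{\pm1\}^N$, let $y(b^*)$ equal $Lb^*_\nu$ on $J_\nu$ and zero elsewhere. Integrating (5.1) against $G(x-y(b^*))$ gives
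$$
\eta(y(b^*))=\kappa\,\big(n^2+\mathbb E_\mu p^2\big).
$$
Here $\kappa>0$ does not depend on $b^*$, and $\mu$ is the product probability measure with weights $e^{\ell\Lambda(L+\gamma b_\nu b^*_\nu)}$. In particular, $\mu(b_\nu\ne b_\nu^*)\le e^{-2c_0\gamma L\ell}$. By (5.2), a large enough absolute constant $C_1$ ensures that
$$
|\mathbb E_\mu p^2-p(b^*)^2|\le16n^4Ne^{-2c_0C_1m}\le n^2/20 . \tag{5.3}
$$

Now test the kernel against the sign of the last coordinate, setting $H(y)=\int_\Omega\operatorname{sign}(x_d)K(x,y)\,dx$. The same integration gives
$$
H(y(b^*))=\tau\,\frac{\mathbb E_\mu p^2-n^2}{\mathbb E_\mu p^2+n^2},\qquad
\tau=\frac{\int_0^L\sinh(\gamma_0x)e^{-5x^2/8}\,dx}{\int_0^L\cosh(\gamma_0x)e^{-5x^2/8}\,dx}.
$$
The number $\tau$ is a weighted mean of $\tanh(\gamma_0x)$ over $[0,L]$, so it increases with $L$. Evaluating at $L=1$ gives
$$
\tau\ge\frac{4\gamma_0(1-e^{-5/8})}{5\cosh\gamma_0}>\frac1{100}.
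$$
By (5.3), the numbers $\frac12(1-H(y(b^*))/\tau)$ are within $1/20$ of the corresponding entries of $W$.

Let $\tilde K$ have rank $R$ and error at most $10^{-3}$, and define $\tilde H$ from $\tilde K$ in the same way. Then $\tilde H$ has rank at most $R$, and $|\tilde H-H|\le10^{-3}$. Cut the coordinates after the blocks that encode $(i,s)$. The numbers $\frac12(1-\tilde H(y(b^*))/\tau)$ then form a matrix of rank at most $R+1$ whose entries are within $1/10$ of those of $W$. Lemma 5.1 gives $R+1\ge c2^m$. Substituting the two values of $m$ proves the bounds for $R_{\rm op}$, and (2.1) gives those for $R_{\rm inv}$. ∎

## 6. Conclusion

Fix $r\ge12$ and $\epsilon\le10^{-3}$. For large $d$ and $1\le\lambda\le d$, Theorems 4.3, 4.5 and 5.3 give
$$
\sup_{\operatorname{rank}\psi\le r}\log R_{\rm op}\asymp\Big(\frac{\beta L^2d}{T}\Big)^{1/2},\qquad
\sup_{\substack{\operatorname{rank}\psi\le r\\ V\text{ convex}}}\log R_{\rm op}\asymp\Big(\frac{\beta L^2d}{T}\Big)^{1/3}.
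$$
The same orders hold for the reciprocal that TT-BRWP precomputes. These are worst-case statements for large $d$, and they do not conflict with the experiments in [10]. Theorem 4.6 shows that polynomial rank returns when the division is adapted to the current density. This supports approximating the quotient $\rho_0/\eta$ directly, as is done in [3] for the regularized JKO scheme of [2].

Our upper bounds establish that the approximations exist. They do not show that cross approximation finds them. The optimal dependence on $r$, and the smallest $r$ at which superpolynomial growth occurs, also remain open.

## References

1. F. Ablayev, C. Moore and C. Pollett, *Quantum and stochastic branching programs of bounded width*, arXiv:quant-ph/0201139.
2. V. Aksenov and M. Eigel, *An Eulerian approach to regularized JKO scheme with low-rank tensor decompositions for Bayesian inversion*, arXiv:2411.12430.
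3. V. Aksenov and O. Henze, *Bayesian inverse problems for EUV reflectometry with regularized JKO scheme*, arXiv:2611.09574.
4. B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci. 74 (2008).
5. A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM 36 (1989).
6. D. Braess and W. Hackbusch, *Approximation of $1/x$ by exponential sums in $[1,\infty)$*, IMA J. Numer. Anal. 25 (2005).
7. S. Bravyi, D. Poulin and B. Terhal, *Tradeoffs for reliable quantum information storage in 2D systems*, Phys. Rev. Lett. 104 (2010).
8. G. De las Cuevas, A. Klingler and T. Netzer, *Approximate tensor decompositions: disappearance of many separations*, arXiv:2004.10219.
9. I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J. I. Cirac, *Expressive power of tensor-network factorizations for probabilistic modeling, with applications from hidden Markov models to quantum machine learning*, arXiv:1907.03741.
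10. F. Han, S. Osher and W. Li, *Tensor train based sampling algorithms for approximating regularized Wasserstein proximal operators*, arXiv:2401.13125.
11. H. Hatami, K. Hosseini and S. Lovett, *Sign rank vs discrepancy*, Proc. 35th Computational Complexity Conference (2020).
12. W. Li, S. Liu and S. Osher, *A kernel formula for regularized Wasserstein proximal operators*, Res. Math. Sci. 10 (2023).
13. H. L. Montgomery and R. C. Vaughan, *The large sieve*, Mathematika 20 (1973).
14. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33 (2011).
15. I. Oseledets and E. Tyrtyshnikov, *TT-cross approximation for multidimensional arrays*, Linear Algebra Appl. 432 (2010).
16. R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, C. R. Acad. Sci. Paris Sér. I 316 (1993).
17. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973).
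18. J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals, Parts I–III*, J. Symbolic Comput. 13 (1992).
19. P. B. Rohrbach, S. Dolgov, L. Grasedyck and R. Scheichl, *Rank bounds for approximating Gaussian densities in the tensor-train format*, arXiv:2001.08187.
20. T. Shi and A. Townsend, *On the compressibility of tensors*, arXiv:1812.09576.
21. H. Y. Tan, S. Osher and W. Li, *Noise-free sampling algorithms via regularized Wasserstein proximals*, Res. Math. Sci. 11 (2024).
22. C. Xiao, K. Tang and Z. Zhu, *Provable low-rank tensor-train approximations in the inverse of large-scale structured matrices*, arXiv:2501.07210.
23. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
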